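\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\SZ}{\mathcal{S}_{Z}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}
\newcommand{\Rp}{[0,+\infty[}
\newcommand{\Rdo}{\R^d\setminus\{0\}}

\title[Uniform IOSS under restricted switching]{Necessary and sufficient conditions for uniform input/output-to-state stability of switched nonlinear systems under restricted switching}
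\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study input/output-to-state stability (IOSS) of switched nonlinear systems whose switches follow a directed graph and whose dwell times have positive lower bounds and finite upper bounds. The subsystems are finitely many, have locally Lipschitz dynamics and continuous outputs, and may all be unstable. We prove that three properties are equivalent: IOSS under each admissible signal separately, together with finiteness of a worst-case limit gain; IOSS with one estimate for all admissible signals; and existence of smooth clock-dependent Lyapunov-like functions for which every cycle of the graph is contractive. The gain condition is automatic for systems without inputs and outputs and for systems that are homogeneous of degree one. In general it cannot be omitted: already in the plane, the systems that are IOSS under each admissible signal form a set that is not analytic in the sense of descriptive set theory. An example with only unstable subsystems illustrates the conditions.
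\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A \emph{switched system} moves among the members of a family of dynamical systems, its \emph{subsystems}, as instructed by a \emph{switching signal} \cite{Liberzon}. Often the signal is not known in advance, but one knows which subsystem may follow which, and for how long each may stay active. We call a signal that respects these restrictions admissible. Our subject is \emph{input/output-to-state stability} (IOSS) under all admissible signals. IOSS is a nonlinear form of detectability: up to a decaying transient, the size of the state is bounded in terms of the sizes of the input and the output. For a single system it is equivalent to the existence of a smooth Lyapunov function, and to the existence of a state-norm estimator \cite{KSW}.

Earlier work related to this question falls into three groups. The first gives sufficient conditions. IOSS and input-to-state stability (ISS) under average dwell time are treated in \cite{ML,LTL}. For the restrictions considered here, Kundu \cite[Theorem 1]{Kundu} weights the graph of admissible switches with constants obtained from multiple Lyapunov-like functions, and derives IOSS under each admissible signal from two conditions: C1) closed walks are contractive, and C2) they remain so when certain simple walks are attached to them. That theorem needs an IOSS subsystem on every cycle, and the case of signals that activate only unstable subsystems is left open there. For linear systems, Lyapunov functions that depend on the time since the last switch, the \emph{clock}, are a known remedy \cite{Briat,XX}; see \cite{BFP} for recent necessary and sufficient conditions of this type.

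The second group gives converse theorems for switched systems. IOSS under arbitrary switching, and under switching along a graph without dwell time bounds, is studied in \cite{MGSW1,MGSW2}. Della Rossa \cite{DR} characterizes uniform global asymptotic stability (GAS) under lower and upper dwell time bounds. There the vector fields are complete, there are no inputs or outputs, the Lyapunov functions are continuous, and the inequalities involve the flows of the subsystems. Average dwell time is addressed in \cite{DRT}, and ISS under one fixed signal in \cite{ABT}.

The third group concerns hybrid systems, which include our model once the clock is added to the state. Cai and Teel obtain smooth Lyapunov functions for output-to-state stability \cite{CT2} and, under a convexity assumption, for ISS \cite{CT1}. They also show that an ISS hybrid system need not have an ISS-Lyapunov function. Uniform IOSS, Lyapunov functions and norm estimators are related for a class of hybrid systems in \cite{LYC}. When applied to a class of signals, the converse results of the last two groups start from stability that is \emph{uniform} over the class. In \cite{Kundu}, by contrast, each signal has its own estimate.

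In this paper we turn the sufficient condition of \cite{Kundu} into a characterization. We assume finitely many subsystems with locally Lipschitz dynamics and continuous outputs, and dwell time bounds that are positive and finite. Our contributions are as follows.
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item If the Lyapunov-like functions may depend on the clock, contractivity of the cycles is necessary and sufficient for uniform IOSS. Condition C2) is not needed, and all subsystems may be unstable. The functions can be taken \(C^\infty\), the inequalities do not involve flows, and neither convexity nor completeness is assumed.
\item IOSS under each admissible signal implies uniform IOSS exactly when a worst-case limit gain is finite. This is always so for systems without inputs and outputs, and for systems that are homogeneous of degree one.
\item Without the gain condition, IOSS under each admissible signal defines a set of systems that is not analytic. Hence this weaker property has no Lyapunov characterization, in the sense made precise in Remark \ref{rem:nocriterion}.
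\end{itemize}

Section \ref{s:prob} states the problem, and Section \ref{s:prelims} introduces the objects that enter our conditions. The results are stated in Section \ref{s:main} and applied to an example in Section \ref{s:numex}. Section \ref{s:concln} lists open questions. All proofs are collected in Section \ref{s:proofs}.

We write \(\norm{\cdot}\) for the Euclidean norm, \(B_r\) for the closed ball of radius \(r\) about the origin, and \(a^+=\max\{a,0\}\). The essential supremum norm on an interval \(I\) is \(\norm{\cdot}_I\); it is zero if \(I\) is a point. The classes \(\Kinfty\) and \(\KL\) have their usual meaning.

\section{Problem statement}
\label{s:prob}

Let \(\P=\{1,\ldots,N\}\). The subsystems
\begin{equation}
\label{e:family}
\dot x=f_p(x,v),\qquad y=h_p(x),\qquad p\in\P,
\end{equation}
have state \(x\in\R^d\), input \(v\in\R^m\) and output \(y\in\R^{m'}\). A piecewise constant, right-continuous signal \(\sigma:\Rp\,\to\P\) generates the switched system
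\begin{equation}
\label{e:swsys}
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)).
\end{equation}
We are given a set \(E(\P)\) of admissible switches \((p,q)\), \(p\neq q\), and dwell time bounds \(\delta_p,\Delta_p\). The following is in force throughout.

\begin{assump}
\label{a:standing}
For each \(p\in\P\), the map \(f_p\) is locally Lipschitz, \(h_p\) is continuous, \(f_p(0,0)=0\), \(h_p(0)=0\), and \(0<\delta_p\leq\Delta_p<+\infty\). Moreover, \((p,q)\in E(\P)\) for some \(q\).
\end{assump}

\begin{defn}
A signal \(\sigma\) with switching instants \(0=\tau_0<\tau_1<\cdots\), values \(p_i=\sigma(\tau_i)\) and dwell times \(D_i=\tau_{i+1}-\tau_i\) is \emph{admissible} if \((p_i,p_{i+1})\in E(\P)\) and \(D_i\in[\delta_{p_i},\Delta_{p_i}]\) for all \(i\geq0\). The set of admissible signals is \(\SR\).
\end{defn}

The last part of Assumption \ref{a:standing} costs no generality, since repeatedly deleting subsystems without a successor does not change \(\SR\). We put \(\delta=\min_p\delta_p\) and \(\Delta=\max_p\Delta_p\).

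A \emph{trajectory} under \(\sigma\) is a Carath\'eodory solution of \eqref{e:swsys} on an interval that starts at \(0\), together with its measurable, essentially bounded input and its output. Solutions need not exist for all time, and estimates are understood to hold as long as they exist. For a trajectory we write
\[
\ell(s,t)=\max\bigl\{\norm{v}_{[s,t]},\norm{y}_{[s,t]}\bigr\}.
\]

\begin{defn}
\label{d:ioss}
The system \eqref{e:swsys} is \emph{IOSS under} \(\sigma\) if there are \(\beta\in\KL\) and \(\chi\in\Kinfty\) such that every trajectory under \(\sigma\) satisfies
\begin{equation}
\label{e:ioss}
\norm{x(t)}\leq\max\bigl\{\beta(\norm{x(0)},t),\ \chi(\ell(0,t))\bigr\}.
\end{equation}
It is \emph{uniformly IOSS} if one pair \((\beta,\chi)\) serves for all \(\sigma\in\SR\).
\end{defn}

Up to a change of comparison functions, \eqref{e:ioss} is the estimate in \cite[Definition 2]{Kundu}. It expresses ISS if all \(h_p\) vanish, and GAS if in addition the \(f_p\) do not depend on \(v\).

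\begin{prob}
\label{prob:main}
Characterize uniform IOSS of \eqref{e:swsys} by inequalities on the data \(f_p\), \(h_p\), \(E(\P)\), \(\delta_p\), \(\Delta_p\), and determine when it follows from IOSS under each \(\sigma\in\SR\).
\end{prob}

\section{Preliminaries}
\label{s:prelims}

\subsection{The family of systems}

For a function \(V(\tau,\xi)\) we write \(\nabla V\) for the gradient in \(\xi\).

\begin{defn}
\label{d:family}
A \emph{clocked family} consists of \(C^1\) functions \(V_p:[0,\Delta_p]\times\R^d\to\Rp\) and constants \(\lambda_p\in\R\), \(p\in\P\), and \(\mu_{pq}>0\), \((p,q)\in E(\P)\), with the following property. There are \(\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\Kinfty\) such that, for all \(p\in\P\), \(\tau\in[0,\Delta_p]\), \(\xi\in\R^d\) and \(\eta\in\R^m\),
\begin{gather}
\label{e:V1}\underline\alpha(\norm{\xi})\leq V_p(\tau,\xi)\leq\overline\alpha(\norm{\xi}),\\
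\label{e:V2}\partial_\tau V_p(\tau,\xi)+\langle\nabla V_p(\tau,\xi),f_p(\xi,\eta)\rangle\leq-\lambda_pV_p(\tau,\xi)+\gamma_1(\norm{\eta})+\gamma_2(\norm{h_p(\xi)}),\\
\label{e:V3}V_q(0,\xi)\leq\mu_{pq}V_p(\tau,\xi)\quad\text{if }(p,q)\in E(\P)\text{ and }\tau\geq\delta_p.
\end{gather}
\end{defn}

Functions that satisfy Assumptions 1 and 2 of \cite{Kundu} form a clocked family that does not depend on \(\tau\).

\subsection{Switching signals}

We identify \(\sigma\in\SR\) with the sequence \((p_i,D_i)_{i\geq0}\). With the product topology, \(\SR\) is a compact metrizable space. The \emph{tails} of \(\sigma\) are the signals \(\sigma(\tau_k+\cdot)\), \(k\geq0\). They are admissible.

\begin{defn}
The \emph{limit gain} of \eqref{e:swsys} at level \(r>0\) is
\[
\Gamma(r)=\sup\ \inf_{t\geq0}\norm{x(t)}\in[0,+\infty],
\]
where the supremum is over all \(\sigma\in\SR\) and all trajectories on \(\Rp\) with \(\ell(0,t)\leq r\) for every \(t\).
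\end{defn}

Finiteness of \(\Gamma\) is a weak version of the limit property of \cite{SW,AISW}. If \eqref{e:ioss} holds under each \(\sigma\) with a pair \((\beta_\sigma,\chi_\sigma)\), then \(\Gamma(r)\leq\sup_\sigma\chi_\sigma(r)\).

\subsection{The weighted directed graph}

Let \(\G\) be the directed graph with vertex set \(\P\) and edge set \(E(\P)\). A \emph{walk} is a sequence \(W=p_0,\ldots,p_n\) with \((p_i,p_{i+1})\in E(\P)\) for \(i<n\). It is a \emph{cycle} if \(n\geq1\), \(p_n=p_0\) and \(p_0,\ldots,p_{n-1}\) are distinct. A clocked family gives the edges the weights
\[
w(p,q)=\ln\mu_{pq}-\min\{\lambda_p\delta_p,\lambda_p\Delta_p\}.
\]

\begin{defn}
A walk \(W=p_0,\ldots,p_n\) is \emph{contractive} if \(\sum_{i<n}w(p_i,p_{i+1})<0\).
\end{defn}

Equivalently, \(\sum_{i<n}(\ln\mu_{p_ip_{i+1}}-\lambda_{p_i}D_i)<0\) for all admissible dwell times \(D_i\), which is the notion used in \cite{Kundu}.

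\section{Main results}
\label{s:main}

Our first theorem answers both parts of Problem \ref{prob:main}.

\begin{theorem}
\label{t:main}
Under Assumption \ref{a:standing}, the following statements about the switched system \eqref{e:swsys} are equivalent.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=*]
\item\label{S1} It is IOSS under each \(\sigma\in\SR\), and \(\Gamma(r)<+\infty\) for every \(r>0\).
\item\label{S2} For each \(\sigma\in\SR\) there is a pair \((\beta,\chi)\), depending on \(\sigma\), with which \eqref{e:ioss} holds under every tail of \(\sigma\).
\item\label{S3} It is uniformly IOSS.
\item\label{S4} There is a clocked family for which every cycle of \(\G\) is contractive.
\item\label{S5} There is a clocked family of \(C^\infty\) functions with all \(\lambda_p=1\) and all \(\mu_{pq}=1\).
\item\label{S6} There are \(\varepsilon>0\) and \(\alpha_1,\alpha_2,\gamma_1,\gamma_2\in\Kinfty\) such that, along every trajectory under every \(\sigma\in\SR\), the solution of
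\[
\dot z=-\varepsilon z+\gamma_1(\norm{v})+\gamma_2(\norm{y}),\qquad z(0)=0,
\]
satisfies \(\alpha_1(\norm{x(t)})\leq e^{-\varepsilon t}\alpha_2(\norm{x(0)})+z(t)\).
\end{enumerate}
\end{theorem}

Statement \ref{S2} is IOSS under each signal, read as is usual for time-varying systems: the estimate may be restarted later, here at any switching instant. With this reading, \ref{S4} is an exact solution of \cite[Problem 1]{Kundu}. Statement \ref{S6} provides a scalar state-norm estimator that does not use the switching signal. Once a clocked family is given, \ref{S4} asks whether the maximum cycle mean of \(w\) is negative, which can be decided in polynomial time \cite{Karp}.

\begin{corollary}
\label{c:kundu}
Let Assumption \ref{a:standing} hold, together with Assumptions 1 and 2 and condition C1) of \cite{Kundu}. Then \eqref{e:swsys} is uniformly IOSS, whether or not condition C2) of \cite{Kundu} holds.
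\end{corollary}

\begin{remark}
Condition C2) is a real restriction. Take the edges \((1,2)\), \((1,3)\) with weight \(-3\) and \((2,1)\), \((3,1)\) with weight \(2\). All closed walks are contractive, but the walk \(2,1,3,1\) has weight \(1\), so C2) fails. Removing C2) is the elementary part of Theorem \ref{t:main}. It rests on splitting a walk into cycles and a path, a device used for linear systems in \cite{Agarwal}. The substantial implications are \ref{S1}\(\Rightarrow\)\ref{S3} and \ref{S3}\(\Rightarrow\)\ref{S5}.
\end{remark}

In two important cases the condition on \(\Gamma\) can be left out.

\begin{corollary}
\label{c:auto}
Let Assumption \ref{a:standing} hold, and suppose that either
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item every \(f_p\) is independent of \(v\) and every \(h_p\) vanishes, or
\item \(f_p(c\xi,c\eta)=cf_p(\xi,\eta)\) and \(h_p(c\xi)=ch_p(\xi)\) for all \(c>0\) and all \(p,\xi,\eta\).
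\end{enumerate}
Then IOSS under each \(\sigma\in\SR\) is equivalent to \ref{S1}--\ref{S6}. In particular, in case \textup{(i)}, GAS under each admissible signal implies uniform GAS.
\end{corollary}

\begin{remark}
The passage from a limit property to a \(\KL\) estimate follows the pattern of \cite{SW,AISW}, and uses the relaxation theorem of \cite{ISW}. In that line of work, Lyapunov stability uniformly over all solutions is a hypothesis. Here it has to be deduced from stability under each signal, which we do by a Baire category argument (Lemma \ref{l:stable}). The converse construction combines the gain margin of \cite{KSW}, an exponentially weighted supremum as in \cite{TP,DR}, and smoothing as in \cite{LSW}. Its particular difficulty is that \eqref{e:V3} has no output term, although the output map changes at a switch. A cutoff and a term that grows with the clock take care of this; see \eqref{e:U}.
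\end{remark}

It is natural to ask whether the condition on \(\Gamma\) can always be left out, or else whether some other Lyapunov condition captures IOSS under each signal. Both answers are negative. Recall that a subset of a Polish space \(X\) is \emph{analytic} if it is the projection of a Borel subset of \(X\times Y\) for some Polish space \(Y\).

\begin{theorem}
\label{t:sharp}
Let \(d=2\), \(\P=\{1,2\}\), \(E(\P)=\{(1,2),(2,1)\}\), \(\delta_p=2\), \(\Delta_p=4\) and \(f_1(\xi,\eta)=f_2(\xi,\eta)=(-\xi_2,\xi_1)\). Let \(X\) be the compact metrizable space of pairs \((h_1,h_2)\) of \(1\)-Lipschitz functions \(\R^2\to\R\) that vanish at \(0\), with locally uniform convergence. Let \(\mathcal H\subset X\) consist of the pairs for which \eqref{e:swsys} is IOSS under each \(\sigma\in\SR\). Then
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item some pair in \(\mathcal H\) has \(\Gamma(1)=+\infty\), so that the system is not uniformly IOSS;
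\item \(\mathcal H\) is not analytic.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:nocriterion}
Consider any criterion that asks for countably many constants and continuous or \(C^k\) functions on Euclidean domains, subject to conditions that are Borel in these unknowns and in \((h_1,h_2)\). Pointwise inequalities such as \eqref{e:V1}--\eqref{e:V3} are of this kind. Such a criterion defines an analytic subset of \(X\), so it cannot define \(\mathcal H\). Some addition to IOSS under each signal, as in \ref{S1} or \ref{S2}, is therefore unavoidable in Theorem \ref{t:main}.
\end{remark}

\section{Numerical example}
\label{s:numex}

Let \(\P=\{1,2\}\), \(E(\P)=\{(1,2),(2,1)\}\), \(\delta_p=0.2\), \(\Delta_p=0.3\), \(h_1(x)=h_2(x)=x_3\) and
\[
f_1(x,v)=\begin{pmatrix}x_1+\frac12\sin x_2\\-7x_2+\frac12\sin x_1+x_3^2+v\\(2+\cos x_1)x_3+v\end{pmatrix},\qquad
f_2(x,v)=\begin{pmatrix}-7x_1+\frac12\sin x_2+x_3^2+v\\x_2+\frac12\sin x_1\\(2+\cos x_2)x_3+v\end{pmatrix}.
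\]
With \(v=0\), the solution of subsystem 1 from \((1,0,0)\) has zero output and is unbounded, because \(\dot x_1\geq x_1-\frac12\). By symmetry, neither subsystem is IOSS. Any family that does not depend on the clock therefore has \(\lambda_1,\lambda_2\leq0\), and it has \(\mu_{12}\mu_{21}\geq1\) by \eqref{e:V3}. So no choice of functions makes \cite[Theorem 1]{Kundu} applicable.

Put \(a=a(\tau)=e^{8\tau-1}\), which lies in \([e^{-1},e^{1.4}]\), and
\[
V_1(\tau,\xi)=a^{-1}\xi_1^2+a\xi_2^2+\xi_3^2,\qquad V_2(\tau,\xi)=a\xi_1^2+a^{-1}\xi_2^2+\xi_3^2.
\]
With \(Q=a^{-1}\xi_1^2+a\xi_2^2\), the left-hand side of \eqref{e:V2} for \(p=1\) is
\[
-6Q+\bigl(a^{-1}\xi_1\sin\xi_2+a\xi_2\sin\xi_1\bigr)+2a\xi_2(\xi_3^2+\eta)+2\xi_3\bigl((2+\cos\xi_1)\xi_3+\eta\bigr).
\]
We bound the last three terms in turn.
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item Since \(2\abs{\xi_1\xi_2}\leq Q\), the first is at most \(\cosh(1.4)\,Q\leq2.2\,Q\).
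\item The second is at most \(0.8\,a\xi_2^2+2.5\,a(\xi_3^4+\eta^2)\leq0.8\,Q+11(\xi_3^4+\eta^2)\).
\item The third is at most \(7\xi_3^2+\eta^2\).
\end{itemize}
The case \(p=2\) is symmetric. Thus \eqref{e:V2} holds with \(\lambda_p=3\), \(\gamma_1(r)=12r^2\) and \(\gamma_2(r)=10r^2+11r^4\). For \(\tau\in[0.2,0.3]\) and \(q\neq p\) we have \(V_q(0,\xi)\leq e^{\abs{8\tau-2}}V_p(\tau,\xi)\), so \eqref{e:V3} holds with \(\mu_{pq}=e^{0.4}\). Both edges have weight \(0.4-0.6=-0.2\). By Theorem \ref{t:main}, the switched system is uniformly IOSS.

\section{Concluding remarks}
\label{s:concln}

For switching along a finite graph with positive and finite dwell time bounds, contractive cycles characterize uniform IOSS once the Lyapunov-like functions may depend on the clock. This covers families without any stable subsystem. Finiteness of the limit gain is exactly what separates uniform IOSS from IOSS under each signal. Our converse proof does not give an algorithm for finding the functions, and it would be useful to know for which nonlinear systems a finitely parametrized search is complete. We have also not treated zero minimum dwell times, for which the compactness of \(\SR\) is lost.

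\section{Proofs of the results}
\label{s:proofs}

We use four known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} A finite, nonnegative, nondecreasing function that tends to \(0\) at \(0\) has a \(\Kinfty\) majorant. Each \(\alpha\in\Kinfty\) has the Lipschitz \(\Kinfty\) minorant \(s\mapsto\inf_{r\geq0}(\alpha(r)+\abs{s-r})\), and the \(\Kinfty\) majorant \(s\mapsto\int_1^2\alpha(as)\,da\), which is locally Lipschitz for \(s>0\).
\item\label{F2} Let \(\beta_0(R,t)\geq0\) be nondecreasing in \(R\), nonincreasing in \(t\) with limit \(0\), and bounded by a \(\Kinfty\) function of \(R\). Then it has a \(\KL\) majorant, namely \(Re^{-t}+\int_1^2\int_0^1\beta_0(aR,(t-s)^+)\,ds\,da\).
\item\label{F3} For \(\beta\in\KL\) there are \(\alpha_1,\alpha_2\in\Kinfty\) with \(\alpha_1(\beta(R,t))\leq e^{-t}\alpha_2(R)\) \cite[Proposition 7]{Sontag}.
\item\label{F4} Let \(F(t,\xi)\subset\R^d\), \(t\geq0\), be a measurable set-valued map with nonempty compact values. Suppose that, on bounded sets of \(\xi\) and uniformly in \(t\), it is bounded and is Lipschitz in \(\xi\) for the Hausdorff distance. Let \(z\) solve \(\dot z\in\operatorname{co}F(t,z)\) on \(\Rp\), and let \(\vartheta\) be continuous and positive. Then some solution of \(\dot x\in F(t,x)\) on \(\Rp\), possibly with \(x(0)\neq z(0)\), satisfies \(\norm{x(t)-z(t)}\leq\vartheta(t)\) for all \(t\) \cite{ISW}.
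\end{enumerate}
Unless stated otherwise, trajectories are under admissible signals. We begin with four auxiliary results.

\begin{lemma}
\label{l:kappa}
Let \eqref{e:swsys} be IOSS under each \(\sigma\in\SR\). There is \(\kappa\in\Kinfty\) with \(\kappa(r)\geq r\) such that every solution of a subsystem \(p\) on \([s,t]\), \(t-s\leq\Delta_p\), satisfies
\[
\norm{x(t)}\leq\kappa\bigl(\max\{\norm{x(s)},\ell(s,t)\}\bigr).
\]
For each \(T\), the same bound holds with some \(\kappa_T\in\Kinfty\) in place of \(\kappa\) for all trajectories and \(0\leq t-s\leq T\).
\end{lemma}

\begin{proof}
For each \(p\), take the pair \((\beta_p,\chi_p)\) of one admissible signal with \((p_0,D_0)=(p,\Delta_p)\). Let \(\kappa(r)=\max_p\max\{r,\beta_p(r,0),\chi_p(r)\}\). The switching instants cut an interval of length at most \(T\) into at most \(\lfloor T/\delta\rfloor+2\) pieces. Let \(\kappa_T\) be the corresponding iterate of \(\kappa\).
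\end{proof}

To compare solutions with different dwell times, we rescale each dwell interval to \([0,1]\). Let \(F_p:\R^d\times\R^m\to\R^d\), \(p\in\P\), be locally Lipschitz, and let \(\mathcal U\subset\R^m\) be compact. A \emph{chain} consists of a walk \(p_0,\ldots,p_n\), \(n\geq0\), durations \(D_i\in[0,\Delta]\), measurable controls \(u_i:[0,1]\to\mathcal U\), and absolutely continuous arcs \(z_i:[0,1]\to\R^d\) with
\[
z_i'=D_iF_{p_i}(z_i,u_i)\quad(0\leq i\leq n),\qquad z_{i+1}(0)=z_i(1)\quad(0\leq i<n).
\]

\begin{lemma}
\label{l:chain}
For all \(\bar n\) and \(M\) there is \(L\) with the following property. Take a chain with \(n\leq\bar n\) and arcs in \(B_M\). Keep its walk and controls, and change its initial point and each duration by at most \(\nu\leq1/L\), the durations staying in \([0,\Delta]\). Then the new arcs exist and are uniformly within \(L\nu\) of the old ones.
\end{lemma}

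\begin{proof}
Let \(K\) bound the \(F_p\) and their Lipschitz constants on \(B_{M+2}\times\mathcal U\). While a new arc \(\tilde z_i\) stays in \(B_{M+2}\), Gronwall's inequality gives
\(\norm{\tilde z_i(s)-z_i(s)}\leq(\norm{\tilde z_i(0)-z_i(0)}+K\nu)e^{K\Delta}\).
By induction the error is at most \(L\nu\), where \(L=(1+(\bar n+1)K)e^{(\bar n+1)K\Delta}\). Since \(L\nu\leq1\), the new arcs never reach the boundary of \(B_{M+2}\).
\end{proof}

Call \(\sigma\) \emph{\((\zeta,\varepsilon)\)-stable} if, for every trajectory under \(\sigma\) and every \(t\),
\[
\max\{\norm{x(0)},\ell(0,t)\}<\zeta\quad\Longrightarrow\quad\norm{x(t)}\leq\varepsilon.
\]

\begin{lemma}
\label{l:stable}
Let \eqref{e:swsys} be IOSS under each \(\sigma\in\SR\). For every \(\varepsilon>0\) there is \(\zeta>0\) such that all admissible signals are \((\zeta,\varepsilon)\)-stable.
\end{lemma}

\begin{proof}
We first show that the \((\zeta,\varepsilon)\)-stable signals form a closed subset of \(\SR\). Suppose a trajectory under \(\sigma\) violates the implication at time \(t\). If \(t=0\), it is violated under every signal. Otherwise write the trajectory on \([0,t]\) as a chain for \(F_p=f_p\) and \(\mathcal U=B_\zeta\), with durations \(D_0,\ldots,D_{n-1},aD_n\), where \(0<a\leq1\). The violation says that
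\[
\norm{z_0(0)}<\zeta,\qquad\norm{u_i}_{[0,1]}<\zeta,\qquad\max_{s}\norm{h_{p_i}(z_i(s))}<\zeta,\qquad\norm{z_n(1)}>\varepsilon
\]
for all \(i\leq n\). A nearby signal has the same \(p_0,\ldots,p_n\) and nearby dwell times \(D_i'\). By Lemma \ref{l:chain} and continuity of the \(h_p\), the strict inequalities persist for the durations \(D_0',\ldots,D_{n-1}',aD_n'\). This proves closedness.

Call a vertex \(p\) \emph{good} if for every \(\varepsilon>0\) there is \(\zeta>0\) such that all admissible signals starting at \(p\) are \((\zeta,\varepsilon)\)-stable. Let \(Z\) be the set of the other vertices, and suppose \(Z\neq\emptyset\). By Lemma \ref{l:kappa}, a vertex whose successors are all good is good. So every vertex of \(Z\) has a successor in \(Z\). Hence the compact set \(\SZ\) of admissible signals with values in \(Z\) is nonempty, and every finite admissible sequence of dwell intervals in \(Z\) extends to an element of \(\SZ\).

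Since \(Z\) is finite, we can fix one \(\varepsilon>0\) for which goodness fails at every \(p\in Z\). Choose \(0<\varepsilon'<\varepsilon\) such that all signals starting at good vertices are \((2\varepsilon',\varepsilon)\)-stable. By \eqref{e:ioss}, each signal is \((1/k,\varepsilon')\)-stable for some integer \(k\). By Baire's theorem, for some \(k\) the \((1/k,\varepsilon')\)-stable elements of \(\SZ\) contain a neighbourhood in \(\SZ\) of some \(\sigma^*\). So there is \(n\geq1\) such that every element of \(\SZ\) that shares its first \(n\) pairs \((p_i,D_i)\) with \(\sigma^*\) is \((1/k,\varepsilon')\)-stable. Let \(\tau_n^*\) be the \(n\)-th switching instant of \(\sigma^*\), and let \(p=\sigma^*(\tau_n^*)\in Z\).

Solve \eqref{e:swsys} backwards on \([0,\tau_n^*]\) under \(\sigma^*\) with \(v=0\). The origin is an equilibrium, solutions depend continuously on their end point, and the output maps are continuous and vanish at \(0\). Hence there is \(0<\zeta\leq\min\{1/k,\varepsilon'\}\) such that every \(\xi\) with \(\norm{\xi}<\zeta\) is the end point of a trajectory on \([0,\tau_n^*]\) with \(\max\{\norm{x(0)},\ell(0,\tau_n^*)\}<1/k\). Placing this trajectory in front of one that starts at \(\xi\) shows that all elements of \(\SZ\) starting at \(p\) are \((\zeta,\varepsilon')\)-stable.

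Now take any \(\sigma\in\SR\) starting at \(p\), and a trajectory on \([0,t]\) with \(\max\{\norm{x(0)},\ell(0,t)\}<\zeta\). Until it first switches to a good vertex, if it ever does, \(\sigma\) agrees with an element of \(\SZ\). So \(\norm{x}\leq\varepsilon'\) up to and including that instant. Afterwards \(\norm{x}\leq\varepsilon\), by the choice of \(\varepsilon'\). Thus all signals starting at \(p\) are \((\zeta,\varepsilon)\)-stable, contrary to the choice of \(\varepsilon\). So all of the finitely many vertices are good.
\end{proof}

\begin{lemma}
\label{l:entry}
Let \eqref{e:swsys} be IOSS under each \(\sigma\in\SR\), and let \(R>0\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every \(\varepsilon>0\) there are \(T,r_0>0\) such that every trajectory on \([0,T]\) with \(\norm{x(0)}\leq R\) and \(\ell(0,T)\leq r_0\) meets \(B_\varepsilon\).
\item If \(r>0\) and \(b(r):=\Gamma(r+1)+2\) is finite, there is \(T=T(R,r)\) such that every trajectory on \([0,T]\) with \(\norm{x(0)}\leq R\) and \(\ell(0,T)\leq r\) meets \(B_{b(r)}\).
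\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. Put \((r_k,c)=(1/k,\varepsilon)\) in case (a) and \((r_k,c)=(r,b(r))\) in case (b), and let \(\bar r=\lim r_k\). There are trajectories \(x_k\) on \([0,k]\), under signals \(\sigma_k\) and with inputs \(v_k\), that start in \(B_R\), avoid \(B_c\), and have \(\ell(0,k)\leq r_k\). By Lemma \ref{l:kappa} they are uniformly bounded, and hence uniformly Lipschitz, on each compact interval. Along a subsequence, \(\sigma_k\to\sigma\in\SR\) and \(x_k\to z\) locally uniformly, where \(z\) is locally Lipschitz and \(\norm{z(t)}\geq c\) for all \(t\).

On a compact subset of the interior of a dwell interval of \(\sigma\), we have \(\sigma_k=\sigma\) for large \(k\). Therefore, for almost every \(t\),
\[
\norm{h_{\sigma(t)}(z(t))}\leq\bar r,\qquad\dot z(t)\in\operatorname{co}f_{\sigma(t)}(z(t),B_{\bar r}).
\]
For the inclusion, note that \((z(t+s)-z(t))/s\) is a limit of averages of \(f_{\sigma(t)}(x_k,v_k)\) over \([t,t+s]\). Its distance from the compact convex set on the right thus tends to \(0\) with \(s\).

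In case (a), \(z\) is a trajectory under \(\sigma\) with zero input and zero output. It tends to \(0\) by \eqref{e:ioss}, which contradicts \(\norm{z}\geq\varepsilon\).

In case (b), choose a continuous \(\vartheta\) with \(0<\vartheta\leq1\) such that \(\norm{\xi-z(t)}\leq\vartheta(t)\) implies \(\norm{h_p(\xi)-h_p(z(t))}\leq1\) for all \(p\). Apply \ref{F4} to \(F(t,\xi)=f_{\sigma(t)}(\xi,B_r)\). By Filippov's measurable selection lemma, the resulting solution \(x\) is a trajectory under \(\sigma\) with input in \(B_r\). Its output is essentially bounded by \(r+1\), and \(\norm{x(t)}\geq\Gamma(r+1)+1\) for all \(t\). This contradicts the definition of \(\Gamma\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We prove \ref{S3}\(\Rightarrow\)\ref{S2}\(\Rightarrow\)\ref{S1}\(\Rightarrow\)\ref{S3} and \ref{S5}\(\Rightarrow\)\ref{S4}\(\Rightarrow\)\ref{S6}\(\Rightarrow\)\ref{S3}\(\Rightarrow\)\ref{S5}. Three of these are immediate. \ref{S3} implies \ref{S2} because tails are admissible. \ref{S5} implies \ref{S4} because then \(w(p,q)=-\delta_p<0\). \ref{S6} implies \ref{S3} because \(z(t)\leq(\gamma_1+\gamma_2)(\ell(0,t))/\varepsilon\).

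\medskip
\noindent\textbf{\ref{S2}\(\Rightarrow\)\ref{S1}.}
Each signal is a tail of itself, so only the finiteness of \(\Gamma\) needs proof. Suppose \(\Gamma(r)=+\infty\). There are trajectories \(x_k\) on \(\Rp\), under signals \(\sigma_k\), with \(\ell\leq r\) and \(\inf_t\norm{x_k(t)}\to+\infty\). An infinite walk eventually stays in one strongly connected component of \(\G\). Passing to tails and to a subsequence, we may assume that all \(\sigma_k\) take values in the same component.

For \(k,n\geq1\) consider the block formed by the first \(n\) dwell intervals of \(\sigma_k\). List these countably many blocks in a sequence, and join consecutive ones by walks in the component, with any admissible dwell times. We obtain \(\sigma\in\SR\) such that every block is the beginning of a tail of \(\sigma\). With the pair given by \ref{S2} for \(\sigma\), we get \(\norm{x_k(t)}\leq\max\{\beta(\norm{x_k(0)},t),\chi(r)\}\) for all \(k\) and \(t\). So \(\inf_t\norm{x_k(t)}\leq\chi(r)\) for all \(k\), a contradiction.

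\medskip
\noindent\textbf{\ref{S1}\(\Rightarrow\)\ref{S3}.}
For \(R,t\geq0\) and \(r>0\) define
\[
\Phi(R,r,t)=\sup\bigl\{\norm{x(s)}:\ s\geq t,\ \norm{x(0)}\leq R,\ \ell(0,s)\leq r\bigr\},\qquad
\Phi_\infty(r)=\sup_R\lim_{t\to\infty}\Phi(R,r,t),
\]
where the first supremum is over all admissible signals and trajectories. The function \(\Phi\) is nondecreasing in \(R\) and \(r\), and nonincreasing in \(t\).

We show first that both functions are finite. Put \(c(r)=\kappa(\max\{b(r),r\})\geq r\), let \(R\geq c(r)\), and let \(T'=T(R,r)+\Delta\). Consider a trajectory on \([0,s]\) with \(\norm{x(0)}\leq R\) and \(\ell(0,s)\leq r\). Lemma \ref{l:entry}(b) applied to a tail, followed by Lemma \ref{l:kappa} up to the next switch, gives
\begin{equation}
\label{e:return}
\norm{x(\tau_i)}\leq R,\ \ \tau_i+T'\leq s\quad\Longrightarrow\quad\norm{x(\tau_j)}\leq c(r)\ \text{ for some }j\text{ with }\tau_i<\tau_j\leq\tau_i+T'.
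\end{equation}
So the last \(\tau_i\leq s\) with \(\norm{x(\tau_i)}\leq R\) satisfies \(s-\tau_i<T'\), and \(\Phi(R,r,0)\leq\kappa_{T'}(R)<+\infty\). Taking \(i=0\) in \eqref{e:return} gives \(\Phi(R,r,T')\leq\Phi(c(r),r,0)\). Hence \(\Phi_\infty(r)\leq\Phi(c(r),r,0)<+\infty\).

Next let \(r\to0\). By Lemma \ref{l:stable}, \(\Phi(r,r,0)\to0\). We claim that also \(\Phi_\infty(r)\to0\). Given \(\varepsilon>0\), take \(\zeta\) from Lemma \ref{l:stable} and \(\varepsilon'>0\) with \(\kappa(\varepsilon')<\zeta\). Take \(T,r_0\) from Lemma \ref{l:entry}(a), for the initial radius \(c(1)\) and the target \(B_{\varepsilon'}\). Let \(r\leq\min\{1,\varepsilon',r_0\}\), and follow a trajectory from \(B_R\), \(R\geq c(1)\), for as long as \(\ell\leq r\). By \eqref{e:return} it lies in \(B_{c(1)}\) at a switching instant not later than \(T(R,1)+\Delta\). It meets \(B_{\varepsilon'}\) within a further time \(T\). At the next switching instant its norm is less than \(\zeta\), and from then on it stays in \(B_\varepsilon\). Thus \(\Phi(R,r,T(R,1)+T+2\Delta)\leq\varepsilon\), and the claim follows.

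By \ref{F1} there is \(\chi\in\Kinfty\) with \(\chi(r)>\max\{\Phi(r,r,0),\Phi_\infty(2r)\}\) for all \(r>0\). With \(\sup\emptyset=0\), put
\[
\beta_0(R,t)=\sup\bigl\{\Phi(R,r,t):\ r>0,\ \Phi(R,r,t)>\chi(r)\bigr\}.
\]
This is nondecreasing in \(R\) and nonincreasing in \(t\). Only \(r<R\) can contribute, so \(\beta_0(R,t)\leq\chi(R)\). Suppose \(\beta_0(R,t)\) does not tend to \(0\) as \(t\to\infty\). Then there are \(a>0\), \(t_k\to\infty\) and \(r_k\to\bar r\in[0,R]\) with \(\Phi(R,r_k,t_k)>\max\{a,\chi(r_k)\}\). Hence \(\Phi_\infty(r)\geq\max\{a,\chi(\bar r)\}\) for every \(r>\bar r\). If \(\bar r=0\), this contradicts the claim. If \(\bar r>0\), taking \(r=2\bar r\) contradicts the choice of \(\chi\).

By \ref{F2}, \(\beta_0\) has a majorant \(\beta\in\KL\). Every trajectory satisfies \(\norm{x(t)}\leq\max\{\beta(\norm{x(0)},t),\chi(r)\}\) for all \(r>\ell(0,t)\). This gives \ref{S3}.

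\medskip
\noindent\textbf{\ref{S4}\(\Rightarrow\)\ref{S6}.}
There are finitely many cycles, so for some \(\varepsilon>0\) all of them have nonpositive weight for the edge weights \(w+\varepsilon\Delta\). Deleting cycles from a walk leaves at most \(N-1\) edges. Hence the \((w+\varepsilon\Delta)\)-weights of all walks have a common upper bound. For \(\sigma\in\SR\) and \(0\leq s\leq t\) let
\[
\Theta(s,t)=\sum_{i:\ s<\tau_i\leq t}\ln\mu_{p_{i-1}p_i}-\int_s^t\lambda_{\sigma(s')}\,ds'.
\]
The complete dwell intervals in \([s,t]\), with the switches that end them, contribute to \(\Theta(s,t)+\varepsilon(t-s)\) at most the \((w+\varepsilon\Delta)\)-weight of a walk. What remains is at most two partial dwell intervals and one switch. So \(\Theta(s,t)\leq c-\varepsilon(t-s)\), with \(c\) independent of \(\sigma,s,t\).

Along a trajectory put \(V(t)=V_{p_i}(t-\tau_i,x(t))\) for \(\tau_i\leq t<\tau_{i+1}\). Integrating \eqref{e:V2} between switches and using \eqref{e:V3} at the switches, we obtain
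\[
V(t)\leq e^{\Theta(0,t)}V(0)+\int_0^te^{\Theta(s,t)}\bigl(\gamma_1(\norm{v(s)})+\gamma_2(\norm{y(s)})\bigr)\,ds\leq e^c\bigl(e^{-\varepsilon t}V(0)+z(t)\bigr).
\]
By \eqref{e:V1}, \ref{S6} holds with \(\alpha_1=e^{-c}\underline\alpha\) and \(\alpha_2=\overline\alpha\).

\medskip
\noindent\textbf{\ref{S3}\(\Rightarrow\)\ref{S5}.} The construction has five steps.

\smallskip
\noindent\emph{Step 1: decay while the state dominates the input and the output.}
Call a signal \emph{nearly admissible} if it is admissible except that \(D_0\) may be any number in \([0,\Delta_{p_0}]\). This class is invariant under all forward time shifts. Use Lemma \ref{l:kappa} on the first dwell interval and \ref{S3} afterwards. Since \(\beta(R,0)\geq R\), every trajectory under such a signal satisfies
\[
\norm{x(t)}\leq\max\bigl\{\beta(\kappa(\norm{x(0)}),(t-\Delta)^+),\ \beta(\kappa(\ell(0,t)),0),\ \chi(\ell(0,t))\bigr\}.
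\]
After enlarging \(\beta\) and \(\chi\), we may thus assume \eqref{e:ioss} for all nearly admissible signals.

By \ref{F1}, choose a Lipschitz \(\rho\in\Kinfty\) with \(\chi(\rho(s))\leq s/2\). Call a trajectory on \([0,T]\) under a nearly admissible signal \emph{dominated} if \(\max\{\norm{v(t)},\norm{y(t)}\}\leq\rho(\norm{x(t)})\) for almost every \(t\). Such a trajectory satisfies
\[
\norm{x(t)}\leq\max\bigl\{\beta(\norm{x(s)},t-s),\ \tfrac12\norm{x}_{[s,T]}\bigr\},\qquad0\leq s\leq t\leq T.
\]
Taking \(s=0\) gives \(\norm{x}\leq\beta(\norm{x(0)},0)\) on \([0,T]\). Further, if \(\norm{x}\leq c\) on \([s,T]\), then \(\norm{x}\leq c/2\) on \([s+T_c,T]\), where \(T_c\) is chosen with \(\beta(c,T_c)\leq c/2\). By iteration, the supremum of \(\norm{x(s)}\) over \(s\geq t\) and over dominated trajectories from \(B_R\) satisfies the hypotheses of \ref{F2}. Apply \ref{F3} and take fourth powers. We obtain \(\omega\leq\Omega\) in \(\Kinfty\) such that dominated trajectories satisfy
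\begin{equation}
\label{e:decay}
\omega(\norm{x(t)})\leq e^{-4t}\,\Omega(\norm{x(0)}).
\end{equation}
By \ref{F1} we may assume that \(\omega\) is Lipschitz and that \(\Omega\) is locally Lipschitz away from \(0\).

\smallskip
\noindent\emph{Step 2: a value function.}
For \(p\in\P\) let
\[
K_p=\bigl\{\xi\neq0:\norm{h_p(\xi)}\leq\tfrac14\rho(\norm{\xi})\bigr\}\ \subset\ O_p=\bigl\{\xi\neq0:\norm{h_p(\xi)}<\tfrac12\rho(\norm{\xi})\bigr\}.
\]
Choose a smooth \(\theta_p:\Rdo\to[0,1]\) that equals \(1\) where \(\norm{h_p(\xi)}\leq\frac12\rho(\norm{\xi})\) and \(0\) where \(\norm{h_p(\xi)}\geq\rho(\norm{\xi})\). This is possible because these two sets are disjoint and closed in \(\Rdo\).

We use chains for \(F_p(\xi,u)=f_p(\xi,\rho(\norm{\xi})u)\) and \(\mathcal U=B_1\). These maps are locally Lipschitz and \(F_p(0,u)=0\), so arcs that start away from \(0\) never reach \(0\). For \(\tau\in[0,\Delta_p]\) and \(\xi\neq0\), a \emph{chain from} \((p,\tau,\xi)\) is a chain with \(p_0=p\) and \(z_0(0)=\xi\) whose clock readings \(c_0=\tau+D_0\) and \(c_i=D_i\), \(i\geq1\), satisfy
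\[
c_i\leq\Delta_{p_i}\quad(i\leq n),\qquad c_i\geq\delta_{p_i}\quad(i<n).
\]
With \(T=\sum_iD_i\) and \(\theta_{\min}=\min_{i,s}\theta_{p_i}(z_i(s))\), its \emph{value} is
\[
J=\theta_{\min}\,e^{3T}\,\omega(\norm{z_n(1)}).
\]
Arcs of duration zero count in \(\theta_{\min}\). If \(\theta_{\min}>0\), then undoing the rescaling of time turns the chain into a dominated trajectory on \([0,T]\). So \eqref{e:decay} gives, in all cases,
\begin{equation}
\label{e:J}
J\leq e^{-T}\Omega(\norm{\xi}).
\end{equation}
Let \(A_p(\tau,\xi)\) be the supremum of \(J\) over the chains from \((p,\tau,\xi)\), and let \(\hat A_p(\tau,\xi)=\max\{A_p(\tau,\xi),\omega(\norm{\xi})\}\). These functions have four properties.

(A1) \emph{We have \(\theta_p(\xi)\omega(\norm{\xi})\leq A_p(\tau,\xi)\leq\Omega(\norm{\xi})\).} Use the chain with \(n=0\) and \(D_0=0\), and \eqref{e:J}.

(A2) \emph{If \(u\in B_1\), \(\tau+t\leq\Delta_p\), and \(z:[0,t]\to O_p\) solves \(\dot z=F_p(z,u)\), then \(A_p(\tau+t,z(t))\leq e^{-3t}A_p(\tau,z(0))\).} Take a chain from \((p,\tau+t,z(t))\) and merge \(z\) into the beginning of its first arc. The result is a chain from \((p,\tau,z(0))\) with the same \(\theta_{\min}\) and with total duration \(T+t\).

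(A3) \emph{If \((p,q)\in E(\P)\) and \(\delta_p\leq\tau\leq\Delta_p\), then \(\hat A_q(0,\xi)\leq\hat A_p(\tau,\xi)+(1-\theta_p(\xi))\Omega(\norm{\xi})\).} Put an arc of subsystem \(p\) with duration zero in front of a chain from \((q,0,\xi)\). The result is a chain from \((p,\tau,\xi)\), and \(\theta_{\min}\) is replaced by \(\min\{\theta_p(\xi),\theta_{\min}\}\geq\theta_p(\xi)\theta_{\min}\). So \(A_p(\tau,\xi)\geq\theta_p(\xi)A_q(0,\xi)\), and the upper bound in (A1) finishes the argument.

(A4) \emph{\(\hat A_p\) is locally Lipschitz on \([0,\Delta_p]\times(\Rdo)\).} Fix a compact \(Q\subset\Rdo\). The bounds below depend on \(Q\) but not on the point or the chain. Consider a chain from \((p,\tau,\xi)\), \(\xi\in Q\), with \(J>\omega(\norm{\xi})\). By \eqref{e:J}, \(T\) is bounded, and so is \(n\leq T/\delta+1\). By \eqref{e:decay} the arcs lie in a fixed ball. On that ball \(\norm{F_q(z,u)}\leq K\norm{z}\) for some \(K\) and all \(q\) and \(u\in B_1\), so the arcs have norm at least \(e^{-KT}\norm{\xi}\). They therefore lie in a fixed compact set \(Q'\subset\Rdo\).

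Let \((\tau',\xi')\in[0,\Delta_p]\times Q\), with \(\nu=\abs{\tau-\tau'}+\norm{\xi-\xi'}\) small. The allowed values of \(D_0\) form the nonempty interval \([(\delta_p-\tau)^+,\Delta_p-\tau]\) if \(n\geq1\), and \([0,\Delta_p-\tau]\) if \(n=0\). The end points are \(1\)-Lipschitz in \(\tau\), so some \(D_0'\) within \(\nu\) of \(D_0\) is allowed for \(\tau'\). Keep the other durations. Lemma \ref{l:chain} gives a chain from \((p,\tau',\xi')\) whose arcs are within \(L\nu\) of the old ones. The functions \(\theta_q\) and \(\omega(\norm{\cdot})\) are bounded and Lipschitz near \(Q'\), so the new value is at least \(J-L'\nu\) for a constant \(L'\). As \(\omega\) is Lipschitz, we get \(\hat A_p(\tau',\xi')\geq\hat A_p(\tau,\xi)-L''\nu\) for a constant \(L''\), also when no chain has \(J>\omega(\norm{\xi})\). Exchanging the two points proves (A4).

Now define
\begin{equation}
\label{e:U}
U_p(\tau,\xi)=e^{\tau}\Bigl(\hat A_p(\tau,\xi)+\frac{\tau}{\delta_p}\bigl(1-\theta_p(\xi)\bigr)\Omega(\norm{\xi})\Bigr).
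\end{equation}
This function is locally Lipschitz on \([0,\Delta_p]\times(\Rdo)\). By (A1) and (A3), with \(C=e^\Delta(1+\Delta/\delta)\),
\begin{equation}
\label{e:U1}
\omega(\norm{\xi})\leq U_p(\tau,\xi)\leq C\,\Omega(\norm{\xi}),\qquad
U_q(0,\xi)\leq e^{-\delta}U_p(\tau,\xi)\quad\text{if }(p,q)\in E(\P),\ \tau\geq\delta_p.
\end{equation}
For fixed \(p\) write \(\mathcal L_uU=\partial_\tau U+\langle\nabla U,F_p(\xi,u)\rangle\). For \(\xi\in O_p\) we have \(U_p=e^\tau A_p\), by (A1). By (A2) and Rademacher's theorem,
\begin{equation}
\label{e:U2}
\mathcal L_uU_p\leq-2U_p\quad\text{for all }u\in B_1,\text{ at almost every point of }[0,\Delta_p]\times O_p.
\end{equation}

\smallskip
\noindent\emph{Step 3: smoothing away from the origin.}
Fix \(0<a\leq1/3\) with \((1+a)e^{-\delta}\leq1-a\), and fix \(p\). Let \((\psi_j)_{j\geq1}\) be a smooth, locally finite partition of unity on \(\Rdo\) with compact supports \(Q_j\). Let \(\phi\) be a smooth probability density with compact support in the interior of \([0,\Delta_p]\times B_1\subset\R\times\R^d\). For small \(s>0\), the function
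\[
U^s(\tau,\xi)=\int U_p\bigl((1-s)\tau+s\tau',\ \xi+s\xi'\bigr)\,\phi(\tau',\xi')\,d\tau'\,d\xi'
\]
is defined and smooth near \([0,\Delta_p]\times Q_j\). On that set, \(U^s=U_p+O(s)\) uniformly as \(s\to0\). The derivatives of \(U_p\) are locally bounded and \(F_p\) is locally Lipschitz. Hence \(\mathcal L_uU^s\) differs by \(O(s)\) from the same average of \(\mathcal L_uU_p\), uniformly in \(u\in B_1\). Since \(Q_j\cap K_p\) is a compact subset of the open set \(O_p\), \eqref{e:U2} gives \(\mathcal L_uU^s\leq-2U_p+O(s)\) on \([0,\Delta_p]\times(Q_j\cap K_p)\).

As \(U_p\) has a positive lower bound on \([0,\Delta_p]\times Q_j\), we can choose \(s_j\) such that, on this set and for all \(u\in B_1\),
\begin{gather*}
\abs{U^{s_j}-U_p}\leq aU_p,\qquad\abs{U^{s_j}-U_p}\,\abs{\langle\nabla\psi_j,F_p(\xi,u)\rangle}\leq2^{-j}aU_p,\\
\mathcal L_uU^{s_j}\leq-(2-a)U_p\quad\text{if }\xi\in K_p.
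\end{gather*}
The function \(\tilde V_p=\sum_j\psi_jU^{s_j}\) is smooth for \(\xi\neq0\), and \((1-a)U_p\leq\tilde V_p\leq(1+a)U_p\). Put \(\tilde V_p(\tau,0)=0\). By \eqref{e:U1} and the choice of \(a\), the \(\tilde V_p\) satisfy \eqref{e:V1}, and \eqref{e:V3} with \(\mu_{pq}=1\). Since \(\sum_j\nabla\psi_j=0\), for \(\xi\in K_p\) and \(u\in B_1\) we have
\[
\mathcal L_u\tilde V_p=\sum_j\psi_j\,\mathcal L_uU^{s_j}+\sum_j(U^{s_j}-U_p)\langle\nabla\psi_j,F_p(\xi,u)\rangle\leq-(2-2a)U_p\leq-\tilde V_p.
\]

\smallskip
\noindent\emph{Step 4: smoothing at the origin.}
For \(k\geq1\) let \(\Pi_k:\R\to\Rp\) be smooth and convex, with \(\Pi_k(s)=0\) exactly when \(s\leq1/k\). Each \(\Pi_k\circ\tilde V_p\) vanishes near \(\xi=0\), so it is smooth on \([0,\Delta_p]\times\R^d\). Multiply \(\Pi_k\) by a positive constant so that its \(C^k\) norm on \([0,k]\), and the \(C^k\) norms of all \(\Pi_k\circ\tilde V_p\) on \([0,\Delta_p]\times B_k\), are at most \(2^{-k}\). Then \(\Pi=\sum_k\Pi_k\) is a smooth convex \(\Kinfty\) function, and \(V_p=\Pi\circ\tilde V_p\) is \(C^\infty\) on \([0,\Delta_p]\times\R^d\). The \(V_p\) satisfy \eqref{e:V1}, and \eqref{e:V3} with \(\mu_{pq}=1\). Convexity gives \(s\Pi'(s)\geq\Pi(s)\), so
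\begin{equation}
\label{e:implication}
\mathcal L_uV_p\leq-V_p\qquad\text{for }\xi\in K_p,\ u\in B_1.
\end{equation}

\smallskip
\noindent\emph{Step 5: the dissipation inequality.}
The function \(H_p(\tau,\xi,\eta)=\partial_\tau V_p+\langle\nabla V_p,f_p(\xi,\eta)\rangle+V_p\) is continuous. It vanishes for \(\xi=0\), where \(V_p\) attains its minimum \(0\). Hence
\[
\gamma_0(r)=\max\bigl\{H_p(\tau,\xi,\eta):\ p\in\P,\ \tau\in[0,\Delta_p],\ \rho(\norm{\xi})\leq4r,\ \norm{\eta}\leq r\bigr\}
\]
has a majorant \(\gamma\in\Kinfty\), by \ref{F1}. Given \((p,\tau,\xi,\eta)\), let \(r=\max\{\norm{\eta},\norm{h_p(\xi)}\}\). If \(\rho(\norm{\xi})\leq4r\), then \(H_p\leq\gamma(r)\). Otherwise \(\xi\in K_p\) and \(\eta=\rho(\norm{\xi})u\) with \(u\in B_1\), so \(H_p\leq0\) by \eqref{e:implication}. Thus \eqref{e:V2} holds with \(\lambda_p=1\) and \(\gamma_1=\gamma_2=\gamma\). This proves \ref{S5}, and the theorem.
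\end{proof}

\begin{proof}[Proof of Corollary \ref{c:kundu}]
The functions of \cite{Kundu} form a clocked family. Cycles are closed walks, so C1) gives \ref{S4}, and hence \ref{S3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:auto}]
Assume IOSS under each \(\sigma\in\SR\). We must show that \(\Gamma\) is finite. In case (i), every trajectory on \(\Rp\) tends to \(0\), so \(\Gamma=0\).

In case (ii), positive multiples of trajectories are trajectories. Choose \(\varepsilon>0\) with \(\kappa(\varepsilon)\leq1/2\), and take \(r_0\leq\varepsilon\) from Lemma \ref{l:entry}(a) with \(R=1\). Consider a trajectory on \(\Rp\) with \(\ell\leq r\) and \(\norm{x(\tau_i)}=c\geq r/r_0\). Apply Lemmas \ref{l:entry}(a) and \ref{l:kappa} to its tail divided by \(c\). They give a later switching instant at which \(\norm{x}\leq c/2\). Repeating this shows that \(\Gamma(r)\leq r/r_0\).
\end{proof}

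\begin{proof}[Proof of Theorem \ref{t:sharp}]
We use the classical method of reduction from trees. A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking initial segments. With the topology of pointwise convergence of indicator functions, the trees form a compact metrizable space. The trees with an infinite branch form an analytic set that is not Borel \cite[Theorem 27.1]{Kechris}. By Souslin's theorem \cite[Theorem 14.11]{Kechris}, the set of trees without an infinite branch is not analytic.

For each finite sequence \(s\), choose nondegenerate compact intervals \(I_s\subset\operatorname{int}J_s\) with \(J_s\subset[3,4]\). Do this recursively, so that the intervals \(J_{s'}\) of the one-term extensions \(s'\) of \(s\) are pairwise disjoint subsets of \(I_s\). Then \(J_s\) and \(J_{s'}\) intersect only if one of \(s,s'\) extends the other. Enumerate all finite sequences as \(s_1,s_2,\ldots\), and write \(I_{s_n}=[a_n,b_n]\). Choose \(0<\varepsilon_n\leq1/4\) with \([a_n-2\varepsilon_n,b_n+2\varepsilon_n]\subset J_{s_n}\). Put \(R_0=0\) and \(R_n=\max\{R_{n-1}+3n,\,2n/\varepsilon_n\}\).

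Identify \(\R^2\) with \(\mathbb C\), so that every solution is \(x(t)=e^{\mathrm it}x(0)\). Define the circular arcs
\[
\Lambda_1^n=\{R_ne^{\mathrm i\varphi}:0\leq\varphi\leq b_n\},\qquad\Lambda_2^n=\{R_ne^{\mathrm i\varphi}:a_n\leq\varphi\leq2\pi\},
\]
and, for a tree \(\T\), the output maps
\[
h_p^\T(\xi)=\min\Bigl\{\norm{\xi},\ 1+\inf_{n:\,s_n\in\T}\operatorname{dist}(\xi,\Lambda_p^n)\Bigr\},\qquad p=1,2,
\]
where \(\inf\emptyset=+\infty\). The pair \(h^\T\) belongs to \(X\). On \(B_R\) it depends only on the finitely many \(n\) with \(R_n\leq2R\), so \(\T\mapsto h^\T\) is continuous. We claim that \(h^\T\in\mathcal H\) if and only if \(\T\) has no infinite branch.

For \(D\in[3,4]\), let \(\sigma_D\in\SR\) be the periodic signal that dwells \(D\) on subsystem 1 and then \(2\pi-D\) on subsystem 2. If \(s_n\in\T\) and \(D\in I_{s_n}\), the trajectory under \(\sigma_D\) from \(x(0)=R_n\) satisfies \(x(t)\in\Lambda^n_{\sigma_D(t)}\). Hence
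\begin{equation}
\label{e:hidden}
\norm{x(t)}=R_n\quad\text{and}\quad\abs{y(t)}\leq1\qquad\text{for all }t\geq0.
\end{equation}
If \(\T\) has an infinite branch, the nested intervals \(I_s\) along it have a common point \(D\). Then \eqref{e:hidden} holds under the single signal \(\sigma_D\) for infinitely many \(n\), so the system is not IOSS under \(\sigma_D\).

Conversely, let \(\T\) have no infinite branch, and fix \(\sigma\in\SR\). Take \(j\in\{1,2\}\) with \(p_j=1\), and put \(D=D_j\). Note that \(0<\tau_j<\tau_{j+1}\leq12\). The set \(\{s\in\T:D\in J_s\}\) is totally ordered by extension, so it is finite. Let \(R_\sigma\) be the largest \(R_n\) with \(s_n\) in this set, or \(0\) if the set is empty. Consider a trajectory with constant norm \(\varrho\), and let \(r=\ell(0,13)\). We show that
\begin{equation}
\label{e:gain}
\varrho\leq r\quad\text{if }r<1,\qquad\varrho\leq r+\max\{R_{\lceil r\rceil},R_\sigma\}\quad\text{if }r\geq1.
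\end{equation}
The first case is clear, since \(h_p^\T(\xi)\geq\min\{\norm{\xi},1\}\). Let \(r\geq1\) and \(\varrho>r+R_{\lceil r\rceil}\). By continuity, \(h_1^\T(x(t))\leq r\) on \([\tau_j,\tau_{j+1}]\), and \(h_2^\T(x(t))\leq r\) at both end points. Each of these inequalities places \(x(t)\) within distance \(r\) of an arc \(\Lambda_1^n\) or \(\Lambda_2^n\), respectively, with \(s_n\in\T\). Such an index satisfies \(\abs{\varrho-R_n}\leq r\), and hence \(n>r\). Radii with distinct indices above \(r\) differ by more than \(2r\), so the same \(n\) occurs throughout.

A point within distance \(r\) of \(R_ne^{\mathrm i\varphi}\) has an argument within \(\arcsin(r/R_n)\leq2r/R_n\leq\varepsilon_n\) of \(\varphi\). Since \(b_n+2\varepsilon_n<2\pi\), a continuous branch of the argument of \(x\) on \([\tau_j,\tau_{j+1}]\) therefore sweeps an interval
\[
[\varphi_0,\varphi_0+D]\subset[-\varepsilon_n,b_n+\varepsilon_n],
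\]
and neither end point lies strictly between \(\varepsilon_n\) and \(a_n-\varepsilon_n\). As \(D\geq2\), we have \(\varphi_0\leq2+\varepsilon_n<a_n-\varepsilon_n\) and \(\varphi_0+D>\varepsilon_n\). Thus \(\abs{\varphi_0}\leq\varepsilon_n\) and \(\varphi_0+D\in[a_n-\varepsilon_n,b_n+\varepsilon_n]\). It follows that \(D\in J_{s_n}\), so \(R_n\leq R_\sigma\). This proves \eqref{e:gain}.

By \ref{F1}, the bound in \eqref{e:gain} has a majorant \(\chi\in\Kinfty\). Then \eqref{e:ioss} holds under \(\sigma\) with this \(\chi\) and with \(\beta(R,t)=Re^{13-t}\). The claim is proved.

Continuous preimages of analytic sets are analytic, so the claim gives (b). For (a), let \(\T\) consist of all sequences of length at most one. It has no infinite branch, so \(h^\T\in\mathcal H\). It is infinite, so \eqref{e:hidden} gives \(\Gamma(1)=+\infty\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agarwal} N. Agarwal, \emph{A simple loop dwell time approach for stability of switched systems}, arXiv:1704.02607, 2017.

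\bibitem{ABT} S. Ahmed, P. Bachmann and S. Trenn, \emph{Lyapunov characterization for ISS of impulsive switched systems}, arXiv:2410.22521, 2024.

\bibitem{AISW} D. Angeli, B. Ingalls, E. D. Sontag and Y. Wang, \emph{Separation principles for input-output and integral-input-to-state stability}, SIAM J. Control Optim. 43 (2004), 256--276.

\bibitem{Briat} C. Briat, \emph{Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints}, Automatica 49 (2013), 3449--3457.

\bibitem{BFP} C. Briat, F. Ferrante and C. Prieur, \emph{Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions}, arXiv:2607.17260, 2026.

\bibitem{CT1} C. Cai and A. R. Teel, \emph{Characterizations of input-to-state stability for hybrid systems}, Systems Control Lett. 58 (2009), 47--53.

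\bibitem{CT2} C. Cai and A. R. Teel, \emph{Output-to-state stability for hybrid systems}, Systems Control Lett. 60 (2011), 62--68.

\bibitem{DR} M. Della Rossa, \emph{Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals}, arXiv:2401.07706, 2024.

\bibitem{DRT} M. Della Rossa and A. Tanwani, \emph{Converse Lyapunov results for stability of switched systems with average dwell-time}, ESAIM Control Optim. Calc. Var. 31 (2025), article 15.

\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang, \emph{An infinite-time relaxation theorem for differential inclusions}, Proc. Amer. Math. Soc. 131 (2003), 487--499. See also Theorem 3.1 of arXiv:math/0206251, by the same authors.

\bibitem{Karp} R. M. Karp, \emph{A characterization of the minimum cycle mean in a digraph}, Discrete Math. 23 (1978), 309--311.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

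\bibitem{KSW} M. Krichman, E. D. Sontag and Y. Wang, \emph{Input-output-to-state stability}, SIAM J. Control Optim. 39 (2001), 1874--1928.

\bibitem{Kundu} A. Kundu, \emph{Stabilizing switched nonlinear systems under restricted but arbitrary switching signals}, arXiv:2404.02596, 2024.

\bibitem{Liberzon} D. Liberzon, \emph{Switching in Systems and Control}, Birkh\"auser, 2003.

\bibitem{LSW} Y. Lin, E. D. Sontag and Y. Wang, \emph{A smooth converse Lyapunov theorem for robust stability}, SIAM J. Control Optim. 34 (1996), 124--160.

\bibitem{LTL} S. Liu, A. Tanwani and D. Liberzon, \emph{ISS and integral-ISS of switched systems with nonlinear supply functions}, Math. Control Signals Systems 34 (2022), 297--327.

\bibitem{LYC} X.-Y. Lou, Q. Ye and B.-T. Cui, \emph{Uniform input-output-to-state stability of hybrid systems} (in Chinese), Acta Automatica Sinica 40 (2014), 516--521.

\bibitem{MGSW1} J. L. Mancilla-Aguilar, R. Garc\'ia, E. D. Sontag and Y. Wang, \emph{On the representation of switched systems with inputs by perturbed control systems}, Nonlinear Anal. 60 (2005), 1111--1150.

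\bibitem{MGSW2} J. L. Mancilla-Aguilar, R. Garc\'ia, E. D. Sontag and Y. Wang, \emph{Uniform stability properties of switched systems with switchings governed by digraphs}, Nonlinear Anal. 63 (2005), 472--490.

\bibitem{ML} M. A. M\"uller and D. Liberzon, \emph{Input/output-to-state stability and state-norm estimators for switched nonlinear systems}, Automatica 48 (2012), 2029--2039.

\bibitem{Sontag} E. D. Sontag, \emph{Comments on integral variants of ISS}, Systems Control Lett. 34 (1998), 93--100.

\bibitem{SW} E. D. Sontag and Y. Wang, \emph{New characterizations of input-to-state stability}, IEEE Trans. Automat. Control 41 (1996), 1283--1294.

\bibitem{TP} A. R. Teel and L. Praly, \emph{A smooth Lyapunov function from a class-\(\mathcal{KL}\) estimate involving two positive semidefinite functions}, ESAIM Control Optim. Calc. Var. 5 (2000), 313--367.

\bibitem{XX} W. Xiang and J. Xiao, \emph{Stabilization of switched continuous-time systems with all modes unstable via dwell time switching}, Automatica 50 (2014), 940--945.

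\end{thebibliography}

\end{document}
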